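# Partial correlations of random correlation matrices over all regular vines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joe and Kurowicka asked whether every $d\times d$ positive definite correlation matrix with positive entries has a regular vine on which all partial correlations are non-negative. We show that this holds if and only if $d\le5$. As $d\to\infty$, the matrices that have such a vine form a fraction $\exp\{-\Theta(d^2)\}$ of the positive correlation matrices, by volume. This follows from a limit theorem that is uniform over vine structures. Under the LKJ distribution with an integer number $n>d$ of degrees of freedom, the standardized partial correlations have an asymptotically normal empirical distribution on all regular vines simultaneously. For $d<n\le d^3$, the expected largest Kolmogorov distance from normality is of order $n^{-1/3}$, up to a power of $\log d$.

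**MSC:** primary 62H20; secondary 60B20, 60F10

**Keywords:** Chaining; LKJ distribution; Partial correlation vine; Positive correlations; Structure selection

## 1. Introduction

Write $\mathcal R_d$ for the set of positive definite correlation matrices of order $d$, and $\mathcal R_d^+$ for those with positive entries. Put $N=d(d-1)/2$. Each regular vine selects $N$ partial correlations $\rho_{ij;S}$, and these map $\mathcal R_d$ bijectively onto $(-1,1)^N$ [1,2]. Independent Beta variables on a vine generate the LKJ distributions [3,4]. For an integer $n>d$, let $\Pr_n$ be the LKJ distribution with density proportional to $(\det\boldsymbol R)^{(n-d-1)/2}$. It is the law of the sample correlation matrix of $n+1$ observations on $d$ independent normal variables, and $\Pr_{d+1}$ is uniform on $\mathcal R_d$.

Joe and Kurowicka [5] generate matrices in $\mathcal R_d^+$ by placing positive partial correlations on a C-vine. They show that for $d\ge4$ this misses part of $\mathcal R_d^+$, even after permuting the variables. Call a vine *non-negative* for $\boldsymbol R$ if all its partial correlations are non-negative. In their simulations for $d=5,6$, other vines were non-negative when all C-vines and D-vines failed. They ask whether every matrix in $\mathcal R_d^+$ has a non-negative regular vine [5, Appendix A.3].

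Counting makes this plausible. There are $(d!/2)\,2^{(d-2)(d-3)/2}$ regular vines [6], and each is non-negative with probability $2^{-N}$ under $\Pr_n$. The expected number of non-negative vines is therefore $d!/4^{d-1}$, which tends to infinity.

Behind this problem is the question of how far the choice of vine can change the partial correlations. It also arises when a vine is selected from data, as in [7]. To measure the effect, define for a regular vine $V$

$$
F_V(t)=\frac1N\,\#\Big\{(i,j;S)\in V:\ \sqrt{n-|S|}\,\rho_{ij;S}\le t\Big\},\qquad
\Delta_n=\max_V\sup_t|F_V(t)-\Phi(t)|,
$$

where $\Phi$ is the standard normal distribution function. We prove the following.

(a) Every matrix in $\mathcal R_d^+$ has a non-negative regular vine exactly when $d\le5$ (Theorem 1).

(b) For fixed $\varepsilon>0$, the probability $\Pr_n(\Delta_n>\varepsilon)$ is exponentially small in $d^2$, uniformly in the integer $n>d$. For large $d$ and $d<n\le d^3$, the mean of $\Delta_n$ is of order $n^{-1/3}$ up to a power of $\log d$ (Theorem 2).

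(c) Outside a fraction of $\mathcal R_d^+$ that is exponentially small in $d^2$, about half of the partial correlations are negative on *every* regular vine (Theorem 3).

The distribution theory in [3,4] concerns one vine fixed in advance. Recent work in high dimensions treats the entries and spectrum of LKJ matrices [8] and parameter estimation in vine copulas [9]. We know of no earlier limit theorem for partial correlations that is uniform over all regular vines. A union bound does not give one, because the logarithm of the number of vines is comparable to $N$. Our proof uses the fact that there are far fewer vines once their fine structure is forgotten.

Section 2 has the combinatorial results, and Section 3 answers the question of [5] in each dimension. Section 4 introduces Gaussian coordinates, which Section 5 uses to prove the limit theorem. Section 6 applies it to $\mathcal R_d^+$, and Section 7 is a discussion. Two auxiliary lemmas are in the Appendix.

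## 2. Vine arrays and their skeletons

This section recalls the array form of a vine and counts coarse versions of it.

### 2.1. Vine arrays

An edge $(i,j;S)$ of a regular vine has conditioned pair $\{i,j\}$, conditioning set $S$ and complete set $S\cup\{i,j\}$. The singletons and the complete sets are called *vine sets*. Write $[k]=\{1,\dots,k\}$. We use three standard facts; see [1,6,10], and [11] for vines as partially ordered sets.

1. Each pair of variables is the conditioned pair of exactly one edge.
2. The edges whose complete sets lie in a vine set $U$ form a regular vine on $U$. Hence $U$ is connected in the first tree, and it contains exactly $r+1$ vine sets of size $|U|-r$, for $0\le r<|U|$.
3. The variables can be put in an order, written $1,\dots,d$ after relabelling, in which every $[k]$ is a vine set. For each $k$ there is then a list $\pi_k(1),\dots,\pi_k(k-1)$ of $[k-1]$, with prefixes $P_k(m)=\{\pi_k(1),\dots,\pi_k(m)\}$, such that the edges are
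$$
\big(k,\pi_k(m+1);P_k(m)\big),\qquad 0\le m\le k-2 .
$$
Every non-empty prefix is a vine set of the vine on $[k-1]$. Conversely, lists with this property define a regular vine.

The order and the lists together form an *array*, and $\pi_k$ is its *row* $k$.

### 2.2. Skeletons

Cut each row, starting from its first entry, into consecutive blocks of length $r$. The last block may be shorter. The *$r$-skeleton* of the array records the order of the variables and the sequence of blocks in each row. It forgets the order inside each block.

**Proposition 1.** *(i) There are at most $d!\,(r+1)^{2N/r}$ different $r$-skeletons.*

*(ii) For fixed $m$, there are at most $d^{3d}$ possibilities for the order together with the sets $P_k(m)$, $k>m$.*

**Proof.** Fix the order. For (i), reveal row by row the sets $P_k(m)$ and $P_k(m-1)$, where $m$ runs through the positive multiples of $r$ up to $k-1$. The vine sets of size $m$ inside $[k-1]$ are $\{j\}\cup P_j(m-1)$ for $m\le j<k$, with $P_m(m-1)=[m-1]$. So they are all known when row $k$ is reached.

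Descend from $P_k(k-1)=[k-1]$. Each $P_k(m)$ is a vine set inside a known vine set with at most $r$ more elements. By fact 2 it has at most $r+1$ possible values. After this, $P_k(m-1)$ is obtained by deleting one of the $r$ elements of $P_k(m)\setminus P_k(m-r)$. Row $k$ thus has at most $(r+1)^{2(k-1)/r}$ possibilities, which gives (i).

For (ii), argue in the same way with a single $m$. Each of $P_k(m)$ and $P_k(m-1)$ has at most $d$ possible values when it is revealed. □

## 3. Existence of non-negative vines

**Theorem 1.** *Every matrix in $\mathcal R_d^+$ has a non-negative regular vine if and only if $d\le5$. For $d\ge6$ the matrices with no such vine form a non-empty open set.*

There are finitely many vines, so the set of matrices with a non-negative vine is closed in $\mathcal R_d^+$. For $d\le5$ we may therefore assume that no partial correlation is zero. For $d\ge6$ one example suffices.

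### 3.1. Dimensions up to five

Taking a Schur complement in the inverse of the correlation matrix on $S\cup\{i,j,k\}$ gives

$$
\operatorname{sign}\rho_{ij;S}=\operatorname{sign}\big(\rho_{ij;Sk}+\rho_{ik;Sj}\,\rho_{jk;Si}\big). \tag{1}
$$

**Lemma 1.** *Let $\boldsymbol R\in\mathcal R_d^+$ and $k\notin S\ne\emptyset$. Then $\rho_{kj;S\setminus\{j\}}>0$ for some $j\in S$.*

**Proof.** The regression coefficients $\gamma=\boldsymbol R_{SS}^{-1}\boldsymbol R_{Sk}$ satisfy $\gamma^\top\boldsymbol R_{Sk}>0$. Since $\boldsymbol R_{Sk}$ is positive, some $\gamma_j$ is positive. This coefficient has the sign of $\rho_{kj;S\setminus\{j\}}$. □

In particular, if $\{a,b\}$ is a vine set, any later row can begin with $a,b$ in an order that makes its first two edges positive. Denote that order by $\langle a,b\rangle$. This settles $d\le3$. For $d=4$, name the variables $a,b,i,j$ so that $\rho_{ij;ab}>0$, and use the rows

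$$
b:\ a;\qquad i:\ \langle a,b\rangle;\qquad j:\ \langle a,b\rangle,i .
$$

Now let $d=5$. Let $p_{ij}$ be the partial correlation of $i,j$ given the other three variables. Let $G$ be the graph whose edges are the pairs with $p_{ij}>0$.

**Case 1.** There is a path $i-j-k$ in $G$ with $p_{ik}+p_{ij}p_{jk}>0$.

Let $a,b$ be the other variables. Then $\rho_{ik;ab}>0$ by (1). Also $\rho_{ij;ab}>0$, because $p_{ij}+p_{ik}p_{jk}>p_{ij}(1-p_{jk}^2)>0$. Add the row $k:\ \langle a,b\rangle,i,j$ to the three rows above. All edges are positive.

**Case 2.** Every path $i-j-k$ in $G$ has $p_{ik}+p_{ij}p_{jk}<0$.

Then $G$ has no triangle. Moreover, for distinct $i,j,k$, with $a,b$ the other variables,

$$
p_{ij}>0\quad\text{and}\quad p_{ik}<0\qquad\Longrightarrow\qquad\rho_{ik;ab}<0. \tag{2}
$$

Indeed, $p_{ik}+p_{ij}p_{jk}$ is negative by assumption if $p_{jk}>0$, and otherwise both of its terms are negative.

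By Lemma 1 every vertex has a neighbour. If $j$ were the only neighbour of $i$, then (2) would contradict Lemma 1 applied to $i$ and the three variables other than $i,j$. So all degrees are at least two. Being triangle-free, $G$ is then a 5-cycle or the complete bipartite graph $K_{2,3}$.

Suppose $G$ is the cycle $0,1,2,3,4$. Using (2) with $j=4$ shows that $\rho_{03;12}$, $\rho_{02;13}$ and $\rho_{13;02}$ are negative. Lemma 1 gives $\rho_{01;23}>0$, and (1) then gives $\rho_{03;2}<0$. Reflecting the cycle gives $\rho_{02;3}<0$. These two inequalities contradict Lemma 1.

Hence $G=K_{2,3}$, with parts $\{a,b\}$ and $\{x,y,z\}$. Choose the labels so that $\rho_{bx}\le\min(\rho_{by},\rho_{bz})$ and $p_{ay}\ge p_{az}$. The first choice gives $\rho_{by;x}>0$. The second gives $\rho_{ay;bx}>0$, by (1). By (2), $\rho_{zx;by}$ and $\rho_{zy;bx}$ are negative, so $\rho_{zb;xy}>0$ by Lemma 1. Since $p_{az}>0$, the order $x,y,b,z,a$ and the rows

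$$
y:\ x;\qquad b:\ x,y;\qquad z:\ \langle x,y\rangle,b;\qquad a:\ \langle b,x\rangle,y,z
$$

define a regular vine with all edges positive.

### 3.2. Dimensions six and higher

Label the variables $0,\dots,d-1$, with addition modulo $d$. For $0\le i<d$ set

$$
\rho_{i,i+1}=\begin{cases}\varepsilon^4,& i\text{ even},\\ \tfrac34\varepsilon^2,& i\text{ odd},\end{cases}
$$

and let all other correlations equal $\varepsilon$. For small $\varepsilon>0$ this matrix is in $\mathcal R_d^+$. The partial covariance of $i,i+1$ given $S$ is

$$
\rho_{i,i+1}-\sum_{l\in S}\rho_{il}\rho_{i+1,l}+O(\varepsilon^3).
$$

If $S$ contains a variable other than $i-1$ and $i+2$, this is at most $-\varepsilon^2/4+O(\varepsilon^3)<0$. If $d=6$, $i$ is even and $S=\{i-1,i+2\}$, its exact value is

$$
\varepsilon^4-\frac{\frac12\varepsilon^3-\frac9{16}\varepsilon^5}{1-\varepsilon^2}<0 .
$$

Suppose that a non-negative vine exists. By facts 1 and 2, the path from $i$ to $i+1$ in its first tree stays in $\{i-1,i,i+1,i+2\}$. If $d=6$ and $i$ is even, the path does not visit both $i-1$ and $i+2$.

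For $u,v$ at cyclic distance at most three, let $\omega(u,v)$ be the representative of $v-u$ in $\{-3,\dots,3\}$. This is ambiguous only for opposite points when $d=6$. There we take $+3$ if $u$ is even and $-3$ if $u$ is odd. In all cases $\omega(v,u)=-\omega(u,v)$.

Every step from $i+s$ to $i+t$ on the path from $i$ to $i+1$, with $s,t\in\{-1,0,1,2\}$, has $\omega=t-s$. So $\omega$ sums to $1$ along this path. Joining the $d$ paths gives a closed walk on which $\omega$ sums to $d$. But a closed walk in a tree crosses each edge equally often in both directions, so the sum is zero. This contradiction completes the proof of Theorem 1. □

**Remark.** Filling each row from right to left by Lemma 1 gives lists with positive partial correlations for every $\boldsymbol R\in\mathcal R_d^+$, in any dimension. The obstruction is the requirement that their prefixes be vine sets.

## 4. Gaussian coordinates of a skeleton

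This section attaches $N$ independent normal variables to each skeleton. From now on $d$ is large, $L=\log d$, and $c,C$ are positive absolute constants that may change between lines. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 4.1. Blocks

Let $X_1,\dots,X_d$ be independent standard normal vectors in $\mathbb R^n$. The Gram matrix of the vectors $X_i/|X_i|$ has law $\Pr_n$; see, for example, [8, Proposition 4]. Let $X_S$ be the matrix with columns $X_i$, $i\in S$, and let $\Pi_S$ project onto the orthogonal complement of their span. Then

$$
\rho_{kj;S}=\frac{z_{kj;S}}{|\Pi_SX_k|},\qquad z_{kj;S}=\frac{X_k^\top\Pi_SX_j}{|\Pi_SX_j|}. \tag{3}
$$

A block of a skeleton is written $\beta=(k,S,B)$. Here $k$ is its row, $B$ is its set of entries, and $S$ is the union of the earlier blocks in that row. Put $|\beta|=|B|$ and

$$
\nu_\beta=n-|S|,\qquad Y=\nu_\beta^{-1/2}\Pi_SX_B,\qquad\Gamma=Y^\top Y=I+A,\qquad g_\beta=\Gamma^{-1/2}Y^\top X_k .
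$$

The vectors $g_\beta$ of an $r$-skeleton together form a vector $g^{(r)}\in\mathbb R^N$, indexed by pairs of variables. The vector $g^{(1)}$, also written $z$, consists of the $z_{kj;S}$ on the edges of the vine.

Fix a skeleton. Call a quantity attached to row $k$ *predictable* if it is a function of the $X_j$ that precede $X_k$ in the order. The columns of the matrices $Y\Gamma^{-1/2}$ in row $k$ are predictable and orthonormal. Given the preceding $X_j$, the coordinates of $g^{(r)}$ in row $k$ are therefore independent standard normal. In particular $g^{(r)}\sim N(0,I_N)$.

### 4.2. Bounds that hold for all arrays

We use two Gaussian inequalities.

- If $Y$ is $\nu\times p$ with $p\le\nu$ and independent $N(0,1/\nu)$ entries, its singular values lie within $(\sqrt p+s)/\sqrt\nu$ of $1$ with probability at least $1-2e^{-s^2/2}$ [12, Theorem II.13].
- For a standard normal vector $\xi$ and a closed set $\mathcal G$, $\mathrm E\exp\{\operatorname{dist}(\xi,\mathcal G)^2/4\}\le1/\Pr(\xi\in\mathcal G)$ [13].

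Take a block and write $\nu=\nu_\beta$. Consider matrices $Z$ with columns indexed by $B$ and lying in the range of $\Pi_S$. Let $\mathcal G$ consist of those for which, for every non-empty $J\subset B$, the singular values of the column submatrix $Z_J$ lie within $4\sqrt{|J|L/\nu}$ of $1$. The first inequality and a union bound give $\Pr(Y\in\mathcal G\mid X_S)\ge1/2$.

Choose measurably a point $Z\in\mathcal G$ nearest to $Y$ in Frobenius norm, and set

$$
x_\beta=\nu\|Y-Z\|_F^2,\qquad\theta_\beta=\min\Big\{1,\sqrt{(|\beta|L+x_\beta)/\nu}\Big\}.
$$

These quantities are predictable, and the second inequality gives $\mathrm E(e^{x_\beta/4}\mid X_S)\le2$. Write $A=A^0+A^1$ with $A^0=Z^\top Z-I$. If $\theta_\beta<1$, then

$$
\|A\|\le C\theta_\beta,\qquad\|A^0_{JJ}\|\le C\sqrt{|J|L/\nu}\quad(J\subset B),\qquad\|A^1\|_F^2\le Cx_\beta/\nu. \tag{4}
$$

**Proposition 2.** *Let $u\ge0$. With probability at least $1-2e^{-u}$, the following hold for all arrays, all $r\le2d$, all rows and all $m$:*

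$$
\sum_{\beta\text{ in one row of the }r\text{-skeleton}}\nu_\beta\theta_\beta^2\le C(dL+u), \tag{5}
$$

$$
\sum_{k>m}\big(|\Pi_{P_k(m)}X_k|-\sqrt{n-m}\big)^2\le C(dL+u). \tag{6}
$$

**Proof.** Fix a list and $r$. Conditioning block by block gives $\mathrm E\exp(\sum x_\beta/4)\le2^d$. There are at most $e^{CdL}$ choices of the list and $r$, so Markov's inequality gives (5).

For (6), fix $m$, the order and the sets $P_k(m)$. Given the preceding vectors, $|\Pi_{P_k(m)}X_k|$ has a chi distribution with $n-m$ degrees of freedom. By Gaussian concentration, the exponential of one quarter of the left side of (6) has mean at most $C^d$. Now apply Proposition 1(ii) and Markov's inequality. □

### 4.3. Discrepancy

For $y\in\mathbb R^N$ put

$$
D(y)=\sup_t\big|\#\{e:y_e\le t\}-N\Phi(t)\big| .
$$

Restricting $t$ to the *grid* $\{\Phi^{-1}(i/N):1\le i<N\}$ changes $D$ by at most one. For a standard normal vector $g$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [14] states that $\Pr\{D(g)>sN\}\le2e^{-2s^2N}$.

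Suppose that $\eta\le1/2$ and that $|y'_e-y_e|\le\eta(1+|y_e|)$ for all but $q$ coordinates. Then

$$
D(y')\le D(y)+q+C\eta N. \tag{7}
$$

This holds because the maps $s\mapsto s\pm\eta(1+|s|)$ are increasing and change $\Phi(s)$ by at most $C\eta$.

## 5. A limit theorem over all regular vines

**Theorem 2.** *Let $n>d$ be an integer and let $\boldsymbol R$ have law $\Pr_n$.*

*(a) For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $d_\varepsilon$, not depending on $n$, such that*
$$
\Pr\nolimits_n(\Delta_n>\varepsilon)\le e^{-c_\varepsilon d^2},\qquad d\ge d_\varepsilon .
$$

*(b) There are absolute constants $c,K,d_0>0$ such that, for $d\ge d_0$ and $d<n\le d^3$,*
$$
c\,n^{-1/3}\le\mathrm E\max_V\big|F_V(0)-\tfrac12\big|\le\mathrm E\Delta_n\le(\log d)^K\,n^{-1/3}.
$$

The proof uses Lemmas A.1 and A.2 of the Appendix. Section 6 needs only part (a).

### 5.1. Proof of part (a)

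Let $\varepsilon\le1/2$. Fix a power of two $b$ with $2\log(b+1)/b\le\varepsilon^2$, and write $g=g^{(b)}$. Apply Proposition 1(i), the DKW inequality and the bound $\Pr(\chi_N^2>10N)\le e^{-2N}$. Except with probability $d!\,e^{\varepsilon^2N}(2e^{-2\varepsilon^2N}+e^{-2N})$, all $b$-skeletons satisfy

$$
D(g)\le\varepsilon N,\qquad|g|^2\le10N .
$$

By (4) and Lemma A.1 there is $\theta_0=\theta_0(\varepsilon)\in(0,1)$ such that $\theta_\beta\le\theta_0$ implies $|z_\beta-g_\beta|\le\varepsilon^2|g_\beta|$, for every order inside the block. Such blocks contain at most $10\varepsilon^2N$ coordinates with $|z_e-g_e|>\varepsilon$.

Apply Proposition 2 with $u=\varepsilon^4\theta_0^2d^2/b$, which exceeds $dL$ for large $d$. In each row, discard the at most $\varepsilon d$ edges whose conditioning set has size $m>n-\varepsilon d$. The other edges lie in blocks with $\nu_\beta\ge\varepsilon d$. By (5), each row has at most $C\varepsilon d/b$ such blocks with $\theta_\beta>\theta_0$. So (7) gives $D(z)\le C\varepsilon N$ for every array.

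By (6), for each $m\le n-\varepsilon d$, at most $C\varepsilon d$ rows have

$$
\big|\,|\Pi_{P_k(m)}X_k|/\sqrt{n-m}-1\big|>\varepsilon/2 .
$$

Now (3) and (7) give $\Delta_n\le C\varepsilon$. All the exceptional probabilities are exponentially small in $d^2$. Rescaling $\varepsilon$ proves (a). □

### 5.2. Upper bound in part (b)

The proof is a chaining argument [15] along skeletons of dyadic block lengths. Let $\eta=n^{-1/3}\ge1/d$. Let $b$ and $r_*$ be the least powers of two with $b\ge n^{1/3}$ and $r_*\ge d$, so that $b\le r_*<2d$. Write $s\lessapprox t$ if $s\le L^Ct$.

"With high probability" means with probability $1-O(d^{-2})$. We use $O(L)$ such events, and $\Delta_n\le1$. So it suffices to prove that $N\Delta_n\lessapprox d^2\eta$ on their intersection.

Take $u=2L$ in Proposition 2. In any row,

$$
\sum_\beta\frac{|\beta|}{\nu_\beta}\le\sum_{m=0}^{d-2}\frac1{n-m}\le\frac{dL}n, \tag{8}
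$$

because $n-m\ge n(d-m)/d$. Combine this with (5) by the Cauchy–Schwarz inequality and sum over rows. For every $r$-skeleton with $r\le r_*$ this gives

$$
\sum_\beta|\beta|\theta_\beta\le\sum_\beta\sqrt{r|\beta|}\,\theta_\beta\le Cd^2L\sqrt{r/n}. \tag{9}
$$

By Proposition 1 there are at most $\exp(Cd^2L/r)$ such skeletons. Suppose that a variable $\Xi$ with $\mathrm Ee^\Xi\le1$ is given for each $r$-skeleton and each grid point. Then, with high probability,

$$
\max\Xi\le Cd^2L/r. \tag{10}
$$

In each use of (10), the condition $\mathrm Ee^\Xi\le1$ is checked by conditioning row by row.

**Step 1. Block lengths from $b$ to $r_*$.** Let $r$ be a power of two with $b\le r<r_*$. The $r$-skeleton determines the $2r$-skeleton. On a block $\beta$ of the latter, $g^{(r)}=Mg^{(2r)}$ for a predictable orthogonal matrix $M$.

This matrix satisfies $\|M-I\|\le C\theta_\beta$. For small $\theta_\beta$, the reason is that by (4) both orthonormal frames are within $C\theta_\beta$ of $Y$ in operator norm. Otherwise we use $\|M-I\|\le2$.

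Let $T$ be the difference between the numbers of coordinates of $g^{(r)}$ and of $g^{(2r)}$ that are at most $t$. By Lemma A.2, (10) applies to

$$
\Xi=\pm\lambda T-C\lambda^2\sum_\beta|\beta|\theta_\beta,\qquad\lambda=(n/r^3)^{1/4}\le1 .
$$

With (9), this gives for all arrays

$$
\big|D(g^{(r)})-D(g^{(2r)})\big|\lessapprox\lambda d^2\sqrt{r/n}+\frac{d^2}{r\lambda}=2d^2(nr)^{-1/4}\le2d^2\eta. \tag{11}
$$

**Step 2. The order of the variables.** In an $r_*$-skeleton each row is a single block. Define $h\in\mathbb R^N$ by $h_{kj}=|X_k|\rho_{kj}$ for $j$ preceding $k$. In row $k$ we have $h=Mg^{(r_*)}$, where

$$
M=(\operatorname{diag}\Gamma)^{-1/2}\Gamma^{1/2},\qquad MM^\top=\boldsymbol R_{BB}.
$$

So $M$ has rows of unit length. Under the predictable condition $\|\boldsymbol R_{BB}\|\le36$, it satisfies $\|M-I\|\le C\theta_\beta$ by (4). With high probability $\|X_{[d]}\|\le3\sqrt n$ and all $|X_k|\ge\sqrt n/2$, and then every row meets this condition. Step 1, applied with $r=r_*$ to the rows that meet it, gives

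$$
|D(h)-D(g^{(r_*)})|\lessapprox d^2\eta\quad\text{for all orders.}
$$

For one fixed order, the DKW inequality gives $D(g^{(r_*)})\le Cd\sqrt L\lessapprox d^2\eta$ with high probability. Also with high probability, $|X_k|/\sqrt n=1+O(\sqrt{L/n})$ for all $k$. The vectors $h$ of any two orders then agree coordinatewise up to factors $1+O(\sqrt{L/n})$. By (7), $D(h)\lessapprox d^2\eta$ for all orders. Summing (11) now gives, for all arrays,

$$
D(g^{(b)})\lessapprox d^2\eta. \tag{12}
$$

**Step 3. The order inside the blocks.** From here on, blocks belong to the $b$-skeleton and $g=g^{(b)}$. Both sums in (9) are $\lessapprox d^2\eta$. Call a block *good* if $\theta_\beta\le L^{-3}$. The other blocks contain $\lessapprox d^2\eta$ coordinates in total.

In a good block define predictable weights $w_j>0$ by

$$
w_j^2=L/\nu_\beta+\sum_{l\in B}(A^1_{jl})^2 .
$$

By (4), $\sum_{j\in B}w_j^2\le C\theta_\beta^2$. In the notation of Lemma A.1,

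$$
z_j-g_j=\frac{w_j}2\sum_rv^{(r)}_j+f_j,\qquad
v^{(r)}_\beta=\operatorname{diag}(w)^{-1}(\sigma^{(r)}\circ A)\,g_\beta,\qquad
|f_\beta|\le CL^3\theta_\beta^2|g_\beta|, \tag{13}
$$

where $r$ runs through the powers of two below $b$. Put $v^{(r)}=0$ outside the good blocks.

For $J,J'\subset B$ of size at most $r$, (4) and the choice of weights give

$$
\|\operatorname{diag}(w_J)^{-1}A_{JJ'}\|
\le\sqrt{\nu_\beta/L}\,\|A^0_{JJ'}\|+\|\operatorname{diag}(w_J)^{-1}A^1_{JJ'}\|_F\le C\sqrt r .
$$

Hence the matrix multiplying $g_\beta$ in (13) has norm at most $C\sqrt r$. For a fixed $r$-skeleton it is predictable. Any signed sum of $q$ specified coordinates of $v^{(r)}$ therefore has moment generating function at most $\exp(C\lambda^2rq)$. A union bound over coordinates and signs gives

$$
\Pr\big(\text{at least }q\text{ coordinates have }|v^{(r)}_j|>s\big)\le(2N)^q\exp(-cqs^2/r).
$$

Take $q=\lceil d^2/b\rceil$ and $s=C_1\sqrt{bL}$, with $C_1$ a large constant. Since $r\le b$, this bound can be summed over all $r$-skeletons. So with high probability, in every array, fewer than $q$ coordinates of $v^{(r)}$ exceed $s$ in absolute value.

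The number of coordinates in good blocks with $|f_j|>\theta_\beta$ is at most $CL^6\sum_\beta\theta_\beta^2|g_\beta|^2$. This is $\lessapprox d^2\eta$, by (9) and by (10) applied to $\Xi=\sum_\beta\theta_\beta^2(|g_\beta|^2/4-|\beta|)$.

Thus all but $\lessapprox d^2\eta$ coordinates lie in good blocks and satisfy

$$
|z_j-g_j|\le a_j,\qquad a_j=CLs\,w_j+\theta_\beta .
$$

The $a_j$ are predictable for a fixed $b$-skeleton, and (9) gives

$$
\sum_ja_j\lessapprox\sum_\beta\sqrt{b|\beta|}\,\theta_\beta\lessapprox d^2\eta .
$$

Apply (10) once more, summing over good blocks, to $\Xi=\#\{j:|g_j-t|\le a_j\}-2\sum_ja_j$. It shows that, for every grid point $t$, the indicators of $z_j\le t$ and $g_j\le t$ differ for only $\lessapprox d^2\eta$ coordinates. With (12), $D(z)\lessapprox d^2\eta$ for all arrays.

**Step 4. Standardization.** By (6) and (8), the number of edges with $\big|\,|\Pi_SX_k|/\sqrt{n-|S|}-1\big|>\eta$ is at most

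$$
\sum_m\frac{CdL}{\eta^2(n-m)}\le\frac{Cd^2L^2}{n\eta^2}=Cd^2L^2\eta .
$$

Then (3) and (7) give $N\Delta_n\lessapprox d^2\eta$. □

### 5.3. Lower bound in part (b)

Now let $b=\lceil n^{1/3}\rceil$. For a fixed vine, $NF_V(0)$ is binomial with parameters $N$ and $1/2$. So $\mathrm E|F_V(0)-1/2|\ge c/d$, which suffices if $b>d/8$.

Assume $b\le d/8$, and put $q=\lfloor d/(4b)\rfloor$ and $p=2qb\le d/2$. Take the D-vine on the path $1,\dots,p$, whose vine sets are the intervals. Let $S_i$ be the central interval of length $2ib$, for $0\le i\le q$. Then $S_i\setminus S_{i-1}$ consists of a left part $B_i$ and a right part $B_i'$, each of size $b$. List each part from the centre outwards.

For $k>p$, let row $k$ pass through stages $i=1,\dots,q$ and end with $p+1,\dots,k-1$. At stage $i$ it lists either $B_i,B_i'$ or $B_i',B_i$. All prefixes are vine sets, so every combination of choices gives a regular vine. The choice at $(k,i)$ affects only the $2b$ edges of that stage. Let $T_{ki}$ be the difference between the numbers of negative partial correlations under its two options. Then

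$$
\sum_{k,i}|T_{ki}|\le2N\max_V|F_V(0)-\tfrac12| .
$$

The sum has at least $cd^2/b$ terms. It remains to prove that $\mathrm E|T_{ki}|\ge c$.

Consider the block $(k,S_{i-1},B_i\cup B_i')$, for which $n/2\le\nu\le n$. Put $\vartheta=\sqrt{b/n}$, so that $1\le b\vartheta\le3$. With probability at least $1/2$,

$$
\|A\|\le C\vartheta,\qquad\|A_{B_iB_i'}\|_F^2\ge cb\vartheta^2. \tag{14}
$$

The first bound follows from the singular value inequality of Section 4.2. For the second, condition on $X_{S_{i-1}}$ and $Y_{B_i}$. If the singular values of $Y_{B_i}$ are at least $1/2$, then $4\nu\|A_{B_iB_i'}\|_F^2$ dominates a $\chi^2_{b^2}$ variable.

Condition on $X_1,\dots,X_p$ satisfying (14). The coordinates under the two options are $z\sim N(0,I_{2b})$ and $Qz$, with $Q$ orthogonal. Let $\sigma,\sigma'$ be the sign matrices of the two orders. Lemma A.1 gives, in operator norm,

$$
Q=I+\tfrac12(\sigma'-\sigma)\circ A+O(L^3\vartheta^2).
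$$

The entries of $(\sigma'-\sigma)/2$ are $-1$ on $B_i\times B_i'$, $+1$ on $B_i'\times B_i$, and zero elsewhere. Since $L^3\vartheta\to0$,

$$
\|Q-I\|\le C\vartheta,\qquad cb\vartheta^2\le\|Q-I\|_F^2\le Cb\vartheta^2 .
$$

Sheppard's formula for normal quadrant probabilities gives

$$
\pi\,\mathrm ET_{ki}^2=\sum_j\arccos Q_{jj}-\sum_{j\ne l}\arcsin Q_{jl}.
$$

The angle $\arccos Q_{jj}$ is at least the length of row $j$ of $Q-I$. So the first sum is at least $\|Q-I\|_F^2/\|Q-I\|\ge cb\vartheta$. For the second sum, note that

$$
\sum_{j\ne l}Q_{jl}=\mathbf1^\top Q\mathbf1-\operatorname{tr}Q\le2b-\operatorname{tr}Q=\tfrac12\|Q-I\|_F^2 .
$$

Since $|\arcsin x-x|\le x^2$, the second sum is at most $Cb\vartheta^2=o(1)$. Hence $\mathrm ET_{ki}^2\ge c$. Lemma A.2 gives $\mathrm ET_{ki}^4\le C$, and Hölder's inequality gives

$$
\mathrm E|T_{ki}|\ge(\mathrm ET_{ki}^2)^{3/2}(\mathrm ET_{ki}^4)^{-1/2}\ge c .
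$$

Removing the conditioning loses at most a factor of two. This completes the proof of Theorem 2. □

## 6. Coverage of $\mathcal R_d^+$

The exceptional probability in Theorem 2(a) is small enough that we can condition on all correlations being positive.

**Theorem 3.** *Let $\boldsymbol R$ be uniform on $\mathcal R_d^+$. For every $\varepsilon>0$ there is $c'_\varepsilon>0$ such that, for all sufficiently large $d$,*
$$
\Pr(\Delta_{d+1}>\varepsilon)\le e^{-c'_\varepsilon d^2}.
$$
*Outside this event, the proportion of negative partial correlations is within $\varepsilon$ of $1/2$ on every regular vine. Moreover, for an absolute constant $c>0$ and all sufficiently large $d$,*
$$
2^{-d(d-1)/2}\le\Pr(\boldsymbol R\text{ has a non-negative regular vine})\le e^{-cd^2}.
$$

**Proof.** Under $\Pr_{d+1}$, each correlation is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d+1}$. Hence $\Pr_{d+1}(\rho_{ij}\le-s)\le e^{-ds^2/2}$. Take $s=2\sqrt{L/d}$. Then the matrices with all entries above $-s$ make up at least half of the volume of $\mathcal R_d$.

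We contract these matrices towards $\mathbf1\mathbf1^\top$; a similar contraction towards $I$ is used in [8]. The map

$$
\boldsymbol R\mapsto(\boldsymbol R+s\mathbf1\mathbf1^\top)/(1+s)
$$

sends them into $\mathcal R_d^+$ and has Jacobian $(1+s)^{-N}$. Therefore

$$
\Pr\nolimits_{d+1}(\mathcal R_d^+)\ge\tfrac12\exp\big(-d^{3/2}\sqrt L\big).
$$

Dividing the bound of Theorem 2(a) by this probability proves the first claim.

A non-negative vine forces $\Delta_{d+1}\ge1/2$, which gives the upper bound on coverage. For the lower bound, a fixed C-vine has all its partial correlations positive with $\Pr_{d+1}$-probability $2^{-N}$. This event is contained in $\mathcal R_d^+$ by [5, Section 2.1]. □

## 7. Discussion

Non-negative vines cover $\mathcal R_d^+$ up to dimension five and in no higher dimension. For large $d$, consider any generator that chooses a regular vine and assigns non-negative partial correlations to it, with any dependence among these choices. By Theorem 3, its output is at total variation distance at least $1-e^{-cd^2}$ from the uniform distribution on $\mathcal R_d^+$. A vine algorithm that aims at this distribution must allow negative partial correlations, as the algorithm in [5, Section 6] does. It must in fact produce them on about half of the edges.

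Theorem 2 also bears on structure selection. For a sample of $n+1$ observations on $d<n$ independent normal variables, the proportion of standardized partial correlations beyond a critical value is asymptotically the nominal one, however the vine is chosen from the data. Selection still has a detectable effect when $n=o(d^3)$. On a fixed vine the proportion of negative signs fluctuates by order $1/d$, while selection can move it by order $n^{-1/3}$.

We have not determined whether the logarithmic factor in Theorem 2(b) is needed. The constant in the exponent of the coverage probability, and the rate at which $\Delta_{d+1}$ tends to zero on $\mathcal R_d^+$, also remain open.

## Appendix. Auxiliary results

### A.1. Dependence on the order inside a block

Let a block $\beta$ be given together with an order on $B$. Put $\sigma_{jl}=1$ if $j$ precedes $l$, $\sigma_{jl}=-1$ if $l$ precedes $j$, and $\sigma_{jj}=0$. Write $\circ$ for the entrywise product.

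For a power of two $r<|B|$, cut the ordered set $B$ into consecutive pieces of length $r$, and also into pieces of length $2r$. Let $\sigma^{(r)}$ keep the entries of $\sigma$ for which $j,l$ lie in the same $2r$-piece but in different $r$-pieces, and be zero elsewhere. Then

$$
\sigma=\sum_r\sigma^{(r)},\qquad\|\sigma^{(r)}\circ M\|\le\|M\|\quad\text{for every }M .
$$

This is the classical dyadic bound for triangular truncation [16].

**Lemma A.1.** *Let $\kappa=2+\log_2|B|$. The vine coordinates in the block are $z_\beta=Og_\beta$, where $O$ is an orthogonal matrix determined by $\Gamma$ and the order. If $\|A\|\le1/(8\kappa^2)$, then*
$$
\big\|O-I-\tfrac12\sigma\circ A\big\|\le C\kappa^3\|A\|^2 .
$$

**Proof.** Let $\Gamma=\Lambda\Lambda^\top$ be the Cholesky decomposition in the given order. Gram–Schmidt orthogonalization gives $z_\beta=\Lambda^{-1}Y^\top X_k$. So $O=\Lambda^{-1}\Gamma^{1/2}$, which is orthogonal.

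Write $\Lambda=I+H$ and $\tau(M)=(M-\sigma\circ M)/2$. The identity $H+H^\top=A-HH^\top$ gives $H=\tau(A-HH^\top)$. Hence $\|H\|\le\kappa(\|A\|+\|H\|^2)$. By continuity along the segment from $0$ to $A$, this forces $\|H\|\le2\kappa\|A\|$. Therefore

$$
\Lambda^{-1}=I-\tau(A)+O(\kappa^3\|A\|^2).
$$

Multiplying by $\Gamma^{1/2}=I+A/2+O(\|A\|^2)$ proves the claim. □

### A.2. Threshold counts in nearby coordinates

We use the following form of the Brascamp–Lieb inequality, due to Chen, Dafnis and Paouris [17, Theorem 1(i)]. Let $W_1,\dots,W_p$ be centred, jointly normal vectors with covariance matrices $\Sigma_1,\dots,\Sigma_p$. Suppose that their joint covariance matrix is at most $q\operatorname{diag}(\Sigma_1,\dots,\Sigma_p)$ in the positive semidefinite order. Then, for non-negative measurable $f_j$,

$$
\mathrm E\prod_jf_j(W_j)\le\prod_j\{\mathrm Ef_j(W_j)^q\}^{1/q}. \tag{15}
$$

**Lemma A.2.** *Let $g\sim N(0,I_p)$ and $0<\theta\le1$. Let $M$ be a $p\times p$ matrix with rows of unit length and $\|M-I\|\le K_0\theta$. For all $t$ and all $|\lambda|\le1$,*
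$$
\mathrm E\exp\Big[\lambda\sum_j\big(1\{(Mg)_j\le t\}-1\{g_j\le t\}\big)\Big]\le\exp(C'\lambda^2p\theta),
$$
*where $C'$ depends only on $K_0$.*

**Proof.** Constants in this proof depend on $K_0$. Let $\xi$ be an independent copy of $g$, and put $y=Mg$ and $y'=\sqrt{1-\theta^2}\,g+\theta\xi$. It suffices to prove the bound with $y'_j$ in place of $g_j$, for $|\lambda|\le2$. The lemma then follows from that bound, its special case $M=I$, and the Cauchy–Schwarz inequality.

We have $v=(y'-y)/\theta=\xi+M'g$ with $\|M'\|\le K_0+1$. So the covariance matrix of $(y,v)$ has bounded norm. The covariance matrix of $W_j=(y_j,v_j)$ has bounded trace and determinant at least one. Its least eigenvalue is therefore bounded below, and (15) holds with a constant $q$.

The variable $\zeta_j=1\{y_j\le t\}-1\{y'_j\le t\}$ is a function of $W_j$ and has mean zero. It vanishes unless $|y_j+y_j'-2t|\le|y_j-y_j'|$. The variables $y_j+y'_j$ and $y_j-y'_j$ are independent and normal. Their variances sum to four, and the second variance is at most $C\theta^2$. Hence $\Pr(\zeta_j\ne0)\le C\theta$, and

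$$
\mathrm Ee^{q\lambda\zeta_j}\le1+C\lambda^2\theta .
$$

Now apply (15) with $f_j(W_j)=e^{\lambda\zeta_j}$. □
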